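# Optimal Loss Functions for Off-policy Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how good a loss function for learning the model in off-policy evaluation (OPE) can be. The losses behind the weighted direct method and the more robust doubly robust (MRDR) estimator are averages over logged trajectories, but they contain importance weights that are exponential in the horizon $T$. We first prove that no loss that is exactly minimized by the true action-value function can avoid this cost, even with two states. We then allow arbitrary bounded losses, with auxiliary outputs and a small bias, and determine how accurately they must be minimized. Under bounded coverage, and uniformly over state spaces, an excess risk of $\exp(-\tilde\Theta(T^{1/3}))$ is necessary and sufficient. More generally, $R$ adaptively chosen losses, each minimized to within an inverse-polynomial or smaller tolerance $\delta$, solve OPE if and only if $R^2\log^3(1/\delta)\gtrsim T$, up to factors polylogarithmic in $T$. The lower bound covers losses on minibatches of whole trajectories, followed by any estimator. The upper bound is explicit and needs no knowledge of the state distributions.

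## 1 Introduction

When trying out a new policy is expensive or unsafe, its performance has to be estimated from the logs of an older one. This is the problem of *off-policy evaluation* (OPE). The direct method (DM) and the doubly robust (DR) estimators (Jiang & Li, 2016; Thomas & Brunskill, 2016) both rest on a learned model, typically the action-value function of the evaluation policy. Farajtabar et al. (2018) argued that the loss used to learn this model should be designed for OPE.

There are three main ways to train such a model. **1) Minimizing one loss.** This is the route of Farajtabar et al. It turns OPE into supervised learning, with unbiased gradients and a validation score, but the known losses that work contain weights exponential in the horizon. **2) Bootstrapping.** Fitted Q-evaluation avoids long products of weights by solving $T$ regressions in sequence. **3) Saddle points.** Minimax methods avoid them by training against an adversary. It is natural to hope that a better loss would give the first approach the polynomial guarantees of the other two.

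In this paper, we show that no such loss exists, and we find the best one that does. We first treat *proper* losses, which the true action-value function minimizes exactly. Every proper loss pays the full price of importance sampling (Theorem 1). We then drop all structural requirements. Every bounded loss must still be minimized to within $\exp(-\Omega(T^{1/3}))$ (Theorem 2), and we construct one for which $\exp(-O(T^{1/3}\log^2T))$ is enough (Theorem 3). The last two theorems also determine the whole trade-off between the accuracy of minimization and the number of bootstrapping rounds.

## 2 Preliminaries

### 2.1 Markov Decision Processes

We consider a Markov decision process (MDP) with horizon $T\ge2$, a standard Borel state space, finitely many actions, and time-dependent transitions. A trajectory is $\xi=(x_0,a_0,r_0,\dots,x_T)$. Rewards are nonnegative and sum to at most $1$.

The behavior policy $\pi_b$ and the evaluation policy $\pi_e$ are Markov and known. We write $\mu_t$ and $d_t$ for the laws of $x_t$ under $\pi_b$ and $\pi_e$, and
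$$\omega_{s:t}=\prod_{j=s}^t\frac{\pi_e(a_j|x_j)}{\pi_b(a_j|x_j)}.$$
The performance, value function and action-value function of $\pi_e$ are $\rho$, $V^{\pi_e}$ and $Q^{\pi_e}$. Unless marked otherwise, expectations over trajectories are under $\pi_b$.

**Assumption 1 (Coverage).** For known $W,C\ge2$, we have $\pi_e\le W\pi_b$ and $d_t\le C\mu_t$ for all $t$.

### 2.2 Off-policy Evaluation by Loss Minimization

A *loss* consists of an arbitrary set $\Theta$ and a function $\ell(\theta;\xi_1,\dots,\xi_n)\in[0,1]$. Its *risk* $\mathcal L(\theta)$ is its expectation over $n$ independent trajectories. A *$\delta$-minimizer* is any $\theta$ with $\mathcal L(\theta)\le\inf\mathcal L+\delta$. The parameter may contain value functions, density ratios, latent models, or anything else. The range $[0,1]$ fixes the scale of the tolerance $\delta\in(0,1]$, which accounts for optimization, estimation and approximation error together.

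**Definition 1.** An *$(R,\delta,n)$-procedure* is given the state space, the policies and $n$ logged trajectories. In each of $R$ rounds it chooses a loss, based on everything it has seen, and an oracle returns a $\delta$-minimizer. It then outputs an estimate $\hat\rho$. The procedure may be randomized. It is *$\varepsilon$-accurate* if $|\hat\rho-\rho|\le\varepsilon$ with probability at least $2/3$, for every problem satisfying Assumption 1 and every oracle.

Fitting a model with one loss and then using it in a DR estimator is the case $R=1$. As usual, we assume that near-minimizers can be selected measurably.

## 3 Existing Approaches to Learning the Model

### 3.1 Importance-weighted Losses

Farajtabar et al. (2018) propose a weighted Monte Carlo regression for DM, and the MRDR loss, which targets the variance of DR. Both are designed so that $Q^{\pi_e}$ minimizes the risk. A simple member of this family is
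$$\sum_{t=0}^{T-1}\omega_{t:T-1}\Big(Q_t(x_t,a_t)-\sum_{s\ge t}r_s\Big)^2,\qquad 0\le Q\le 1.\tag{1}$$
Its excess risk is $\sum_t\mathbb E_{x\sim\mu_t,a\sim\pi_e}(Q_t-Q_t^{\pi_e})^2$, and it is bounded by $TW^T$. It therefore gives $R=1$ with $\log(1/\delta)$ of order $T$.

### 3.2 Bootstrapped and Saddle-point Objectives

Fitted Q-evaluation (e.g., Le et al., 2019) works with $R\approx T$ and an inverse-polynomial $\delta$. With $L$-step weighted targets (Precup et al., 2000), it has $R\approx T/L$ and $\log(1/\delta)\approx L$. All these methods lie on the curve $R\log(1/\delta)\approx T$. Van der Laan & Kallus (2026) reweight the regressions by occupancy ratios to restore contraction. Goyal & Grand-Clément (2023) accelerate value computation for reversible chains.

Minimax methods (e.g., Uehara et al., 2020) require a saddle point of the risk and so fall outside Definition 1. Bounded kernel losses (Feng et al., 2019) are functions of pairs of samples and fall inside it.

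### 3.3 Known Barriers

The squared temporal difference (TD) error is biased (Baird, 1995), and the Bellman error cannot in general be learned from data (Sutton & Barto, 2018, Section 11.6). These facts concern particular objectives.

Foster et al. (2022) and Jia et al. (2024) prove sample complexity lower bounds for a learner that is given only a realizable class of value functions on a large state space. Jia et al. allow trajectory data, and theirs is the closest result to ours. Such bounds do not apply to tabular problems, or to losses that are minimized over all functions with auxiliary outputs.

## 4 Optimal Losses for OPE

### 4.1 Proper Losses

Call a loss $\ell(Q;\xi)\in[0,1]$ on action-value functions *proper* if $Q^{\pi_e}$ minimizes its risk in every MDP satisfying Assumption 1. We assume no convexity or continuity in $Q$.

**Theorem 1.** *For every $W\ge2$ and $C=2$, there is a pair of policies on two states and two actions with the following property. For every proper loss, there are an MDP and a function $Q$ whose DM estimate $\mathbb E_{\pi_e}Q_0(x_0,a_0)$ differs from $\rho$ by at least $1/3$, such that $Z=\ell(Q;\xi)-\ell(Q^{\pi_e};\xi)$ satisfies*
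$$0\le\mathbb EZ\le10\,TW^{-T}\qquad\text{and}\qquad(\mathbb EZ)^2\le100\,T^2W^{-T}\,\mathbb V(Z).$$

*Proof.* See Appendix A. ∎

The second inequality does not depend on the scale of the loss. On a validation set, the expected advantage of the true model stays below one standard error until there are $W^T/(100T^2)$ trajectories. A tabular estimator solves the same problems with polynomially many.

Both inequalities are tight up to powers of $T$. For the unnormalized loss (1), an error of $1/3$ gives $\mathbb EZ\ge1/9$ and $\mathbb V(Z)\le4TW^T\,\mathbb EZ$.

The proof starts from the envelope identity for proper scoring rules (Savage, 1971). It shows that the curvature of the risk in the first value is tied to a mixed derivative across all $T$ steps. Only trajectories that agree with $\pi_e$ at every step contribute to that derivative.

### 4.2 A Lower Bound for Arbitrary Losses

Theorem 1 leaves room for losses that have auxiliary outputs or a small bias. The next result covers them all.

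**Theorem 2.** *There is a universal constant $c_0$ such that, if*
$$T\ge c_0R^2\log^2(2R/\delta)\,\log(2Rn/\delta),$$
*then no $(R,\delta,n)$-procedure is $1/5$-accurate for $W=C=2$.*

*Proof.* See Appendix B. ∎

The proof builds a long random sequence of MDPs. Each is obtained from the previous one by freezing some of its transition noise. Freezing noise can hardly raise the minimum of a risk on average, and this minimum lies in $[0,1]$. Hence some neighbors in the sequence share a near-minimizer. We arrange that $\rho$ alternates between high and low values along the sequence.

The alternation comes from a binary search carried out by small rotations and projections. This is the quantum Zeno device of Kwiat et al. (1995), which Lin & Lin (2016) used in query complexity. Here it runs inside a classical MDP. We also insert idle steps to break up the logged trajectories, in the spirit of Jia et al. (2024).

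### 4.3 A Loss that Attains the Bound

**Theorem 3.** *There is a universal constant $c_1$ for which the following holds. Let $0<\varepsilon\le1/2$, $B=TC/\varepsilon$ and $\Lambda=\log(1/\delta)$. Suppose that*
$$\Lambda\ge c_1\log(BW)\qquad\text{and}\qquad R^2\Lambda^3\ge c_1T\log W\,\log^6B.$$
*Then a deterministic procedure, using $R$ single-trajectory losses and no other data, returns $\hat\rho$ and $\widehat Q$ such that, for every oracle,*
$$|\hat\rho-\rho|\le\varepsilon\qquad\text{and}\qquad\max_t\ \mathbb E_{\pi_e}\big|\widehat Q_t(x_t,a_t)-Q^{\pi_e}_t(x_t,a_t)\big|\le\varepsilon.$$

*Proof.* See Appendix C. ∎

The construction has four parts.

**1)** Importance weights are used only within blocks of $L$ steps, which leaves an effective horizon $H\approx T/L$.

**2)** Given suitable state weights, the block Bellman equation is solved by $\tilde O(\sqrt H)$ quadratic minimizations. These are extragradient steps (Korpelevich, 1976) in a norm given by the squared TD error. The step builds on preconditioning by the symmetric part (Concus & Golub, 1976; Widlund, 1978) and on the link between TD and Dirichlet norms (Ollivier, 2018; Liu & Olshevsky, 2021).

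**3)** The same solver finds the state weights as a discount factor is gradually raised. This adapts the scaling idea of Cohen et al. (2016) for directed Laplacians. Our oracle is accurate only on average, so we also discard the few states at which the weights fail.

**4)** Consecutive minimizations are merged into one loss with geometrically decreasing coefficients.

For $R=1$, parts 1 and 4 contribute about $L$ and $\sqrt{T/L}$ to $\log(1/\delta)$. These balance at $L\approx T^{1/3}$.

### 4.4 Consequences and Scope

Substituting $W=C=2$ and $\varepsilon=1/5$ in Theorems 2 and 3 gives the following.

**Corollary 1.** *Let $\delta^*(T)$ be the supremum of the tolerances at which a $1/5$-accurate $(1,\delta,1)$-procedure exists. For universal constants $c,c'>0$,*
$$c\,T^{1/3}\le\log\big(2/\delta^*(T)\big)\le c'\,T^{1/3}\log^2T.$$
*More generally, let $R\le T$, $\delta\le T^{-c'}$ and $n\le1/\delta$. Then $R^2\log^3(1/\delta)\ge cT$ is necessary for $1/5$-accuracy, and $R^2\log^3(1/\delta)\ge c'T\log^6T$ is sufficient.*

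**Doubly Robust Corrections.** The lower bound for one loss is unchanged for $n\le\exp(T^{1/3})$. Thus neither a DR correction nor a minibatch objective, such as an empirical variance or a contrastive loss, removes it.

**Saddle Points.** Let $V_t(x)=\mathbb E_{a\sim\pi_e}Q_t(x,a)$ and $V_T=0$, and consider
$$\min_{0\le Q\le1}\ \max_{|w|\le CW}\ \mathbb E\sum_tw_t(x_t,a_t)\big(Q_t(x_t,a_t)-r_t-V_{t+1}(x_{t+1})\big).$$
The inner maximum vanishes at $Q^{\pi_e}$. It also bounds the DM error, because $w$ can be plus or minus the state-action density ratio. So one saddle-point problem, solved to inverse-polynomial accuracy, does what takes $\tilde\Theta(\sqrt T)$ rounds of minimization.

**Scope.** Theorems 2 and 3 concern guarantees that are uniform over state spaces. The hard instances have dimension at most $2(200R/\delta)^R$, which is $400/\delta$ for one loss. They do not exclude guarantees that degrade with the dimension, such as those of a normalized log-likelihood.

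Theorem 3 is a reduction to supervised learning, and it does not supply a function class. If a finite class $\Theta_0$ contains a $\delta/2$-minimizer, then by Hoeffding's inequality empirical minimization implements a round with probability $1-\alpha$, using $O(\delta^{-2}\log(2|\Theta_0|/\alpha))$ fresh trajectories.

## 5 Conclusions

We determined what can be gained in OPE by designing the loss. Proper losses cannot improve on importance sampling. General losses reduce the exponent from $T$ to $T^{1/3}$, up to logarithms, and no further. Polynomial guarantees from minimization therefore require bootstrapping.

Open questions include **1)** removing the factor $\log^2T$ in Corollary 1, **2)** whether a jointly convex loss attains the exponent $1/3$, since our merged loss need not be convex, and **3)** how the construction behaves in practice, which we have not tested.

## A Proofs of Section 4.1

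Symbols introduced in an appendix are local to it.

**The instances.** The states are $\pm1$, with $x_0=1$, and the actions are $0$ and $1$. Policy $\pi_e$ always plays $1$, and $\pi_b$ plays $1$ with probability $1/W$. Action $0$ pays nothing and draws the next state uniformly.

Let $\kappa_0=1/2$ and $\kappa_t=1/(2T)$ for $t\ge1$. In state $x$ at time $t$, action $1$ pays $\kappa_t(1+\varsigma)/2$ and moves to $x'$, where $(\varsigma,x')\in\{\pm1\}^2$ has probability
$$p_t(\varsigma,x'|x)=\tfrac14\big(1+2\varsigma x\,b_t/\kappa_t+xx'k_t\big).$$
The parameters are $b_0,\dots,b_{T-1}$ and $k_0,\dots,k_{T-2}$, with $k_{T-1}=0$. Put $v_T=0$ and $v_t=b_t+k_tv_{t+1}$. Backward induction gives
$$Q^{\pi_e}_t(x,1)=v_tx+\sum_{s\ge t}\kappa_s/2,\qquad Q^{\pi_e}_t(x,0)=\sum_{s>t}\kappa_s/2.$$
So $Q^{\pi_e}$ depends only on $v$, and we call it $Q^v$.

The map $(b,k)\mapsto(v,k)$ is a diffeomorphism. With $\tau=1/(100T^2)$, we work on the open box
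$$|v_0|<1/5,\qquad|v_t|<\tau\ \ (t\ge1),\qquad0<k_t<\tau\ \ (t\le T-2).$$
There $4p_0\ge0.19$, and $4p_t\ge1-0.09/T$ for $t\ge1$. After time $0$, each state has probability between $1/3$ and $2/3$ under both policies, so $C=2$.

**The envelope identity.** For fixed $Q$, the risk $\mathcal L(Q;b,k)$ is affine in each pair $(b_t,k_t)$. Its derivatives are bounded uniformly in $Q$. Hence $G=\inf_Q\mathcal L(Q;\cdot)$ is Lipschitz, and so is differentiable almost everywhere. By properness, $\mathcal L(Q^v;\cdot)$ touches $G$ from above at every point with values $v$. Therefore, almost everywhere,
$$g_t:=\frac{\partial G}{\partial b_t}=\frac{\partial\mathcal L}{\partial b_t}(Q;b,k)\Big|_{Q=Q^v}.\tag{2}$$

From now on, $\partial_{v_t}$ and $\partial_{k_t}$ denote distributional derivatives in the coordinates $(v,k)$. Since $b_t=v_t-k_tv_{t+1}$, the chain rule gives
$$g_0=\partial_{v_0}G,\qquad g_t=\partial_{v_t}G+k_{t-1}g_{t-1}\quad(t\ge1).\tag{3}$$
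For fixed $v$, the right side of (2) is a polynomial in $k$. It does not involve $k_t$, because $\mathcal L$ is affine in $(b_t,k_t)$. Thus
$$\partial_{k_t}g_t=0\qquad(0\le t\le T-2).\tag{4}$$

**Propagating the curvature.** Let $\Phi=\partial_{v_0}g_0$ and $D=\partial_{k_0}\partial_{v_0}$. By (4), $DG=\partial_{k_0}g_0=0$. Applying $D$ to (3) gives $Dg_1=\Phi$, and $Dg_t=k_{t-1}Dg_{t-1}$ for $t\ge2$. Hence
$$Dg_t=k_1\cdots k_{t-1}\Phi\qquad(1\le t\le T-1).\tag{5}$$
For $1\le t\le T-2$, apply $\partial_{k_t}$ to (5). The left side vanishes by (4), and the $k_s$ are positive, so $\partial_{k_t}\Phi=0$.

Now define $J=\partial_{k_0}\cdots\partial_{k_{T-2}}g_{T-1}$. By (2), this is a bounded function, obtained by differentiating a polynomial for each fixed $v$. Applying $\partial_{k_1}\cdots\partial_{k_{T-2}}$ to (5) with $t=T-1$ gives $\partial_{v_0}J=\Phi$, that is,
$$\partial_{v_0}(g_0-J)=0.$$

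By Fubini's theorem, we can choose two points of the box that differ only in $v_0$, with $1/3<v_0'-v_0<2/5$, at which $g_0$ and $J$ are given by their polynomial formulas and $g_0'-g_0=J'-J$. Call the two MDPs $M$ and $M'$, and let $Z=\ell(Q^{v'};\xi)-\ell(Q^v;\xi)$. In $M$, the DM estimate of $Q^{v'}$ has error $v_0'-v_0>1/3$.

Properness gives $\mathbb E_MZ\ge0\ge\mathbb E_{M'}Z$. The two MDPs differ only in $b_0$, and $\mathbb EZ$ is affine in $b_0$ with slope $g_0'-g_0$. It follows that
$$0\le\mathbb E_MZ\le\tfrac25|J'-J|.\tag{6}$$

**Bounding the mixed derivative.** The number $J'-J$ is obtained by differentiating $\mathbb EZ$ once in the parameters of each step. The direction is $(\dot b_t,\dot k_t)=(-v_{t+1},1)$ for $t\le T-2$, and $\dot b_{T-1}=1$. The result does not depend on the base point, since $\mathbb EZ$ is affine in each step. Moreover, $p_t$ enters the law of a trajectory only if $a_t=1$. Therefore
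$$J'-J=\mathbb E_M[ZS],\qquad S=\mathbf 1\{a_0=\dots=a_{T-1}=1\}\prod_t\dot p_t/p_t.$$
The same formula with $Z$ replaced by $1$ shows that $\mathbb E_MS=0$.

We have $|4\dot p_t|\le1+0.04/T$ for $t\le T-2$, and $|4\dot p_{T-1}|=4T$. So
$$|S|\le\frac{4T(1+0.04/T)^T}{0.19\,(1-0.09/T)^T}\le25T.$$
Also, $S$ vanishes outside an event of probability $W^{-T}$. Since $|Z|\le1$, we get $|J'-J|\le25TW^{-T}$. By Cauchy–Schwarz, $|J'-J|^2\le625\,T^2W^{-T}\mathbb V_M(Z)$. Together with (6), these prove Theorem 1. ∎

## B Proofs of Section 4.2

Let $b$ be the least power of two with $b\ge100R/\delta$. Set
$$N=2b^R=2^K,\qquad m=40K^2,\qquad L=\lceil\log_2(800\,mn^2R/\delta)\rceil,\qquad\kappa=8mn^22^{-L}.$$
Then $\kappa\le\delta/(100R)$. The construction needs $T\ge m(L+3)+3$. Since $K=O(R\log(2R/\delta))$ and $L=O(\log(2Rn/\delta))$, this follows from the hypothesis of Theorem 2.

### B.1 Binary Search by Projections

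Let $e_0,\dots,e_{N-1}$ be the standard basis of $\mathbb R^N$, and let $\Pi_s$ be the projection onto the span of $e_0,\dots,e_s$.

**Lemma 1.** *There are orthogonal matrices $U_0,\dots,U_m$ such that, for all $0\le s<N$,*
$$(-1)^s\,\langle e_0,\ U_m\Pi_sU_{m-1}\cdots U_1\Pi_sU_0\,e_0\rangle\ge7/8.$$

*Proof.* Let $J=20K$. For $h\in\{N/2,N/4,\dots,1\}$, let $G_h$ rotate $e_j$ toward $e_{j+h}$ by the angle $\pi/(2J)$, in each plane $(e_j,e_{j+h})$ with $j$ a multiple of $2h$. It fixes the other coordinates. For such a $j$ with $j\le s<j+2h$,
$$(\Pi_sG_h)^Je_j=\begin{cases}e_{j+h},&s\ge j+h,\\ \cos^J(\pi/(2J))\,e_j,&s<j+h.\end{cases}$$
Let $A_s$ apply these $K$ maps in decreasing order of $h$. Then $A_se_0=\alpha_se_s$, where
$$\alpha_s^2\ge\big(1-\pi^2/(4J^2)\big)^{JK}\ge1-\pi^2/80\ge7/8.$$
With $D=\mathrm{diag}((-1)^j)$, we have $\langle e_0,A_s^\top DA_se_0\rangle=(-1)^s\alpha_s^2$. The matrix $A_s^\top DA_s$ has the required form, with $2JK=m$ projections. ∎

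### B.2 The Instances

There is one start state. The other states are pairs $(z,y)$, with $z\in\mathbb R^N$ and a *tag* $y$ in a set of size $2^L$. Let $\nu$ be the product of the standard Gaussian and uniform laws. Policy $\pi_b$ is uniform on $\{0,1\}$, and $\pi_e$ always plays $1$.

At time $0$, action $1$ draws the state from $\nu$ conditioned on $\langle e_0,z\rangle>0$. Action $0$ draws it conditioned on the complement. Afterwards, action $0$ redraws the state from $\nu$, while action $1$ keeps $y$ and applies the scheduled orthogonal map to $z$. The only reward is $\mathbf 1\{\langle e_0,z\rangle>0\}$, at time $T-1$.

The schedule starts with $U_0$. Then, for each $q=1,\dots,m$, it has *gate* $q$ followed by $U_q$. A gate consists of a sign step, $L$ identity steps, and a second sign step. Any remaining steps are identities.

An instance $M_{s,\sigma}$ is specified by $s\in\{0,\dots,N\}$ and a table $\sigma$. The table assigns a vector in $\{\pm1\}^N$ to each *cell* $(q,y)$. A sign step of gate $q$ multiplies coordinate $i$ of $z$ by $\sigma(q,y)_i$ if $i\le s$, and by a fresh uniform sign if $i>s$. The instance depends only on the entries $\sigma_{\le s}$ with $i\le s$.

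**Coverage.** Every transition after time $0$ preserves $\nu$. Hence $\mu_t=\nu$ and $d_t\le2\nu$ for $t\ge1$, and Assumption 1 holds with $W=C=2$.

**Values.** Under $\pi_e$ the tag never changes, so the two table signs of a gate cancel. Each gate thus applies an independent diagonal sign matrix with mean $\Pi_s$. The final vector is $Oz_1$, where $O$ is orthogonal and independent of the first vector $z_1$, and $\mathbb EO$ is the product in Lemma 1.

Two standard normal variables with correlation $r$ have different signs with probability $\arccos(r)/\pi\le\sqrt{(1-r)/2}$. Applying this with $r=(-1)^s\langle e_0,Oe_0\rangle$, and then Jensen's inequality, gives for $s<N$
$$\rho(M_{s,\sigma})\ge3/4\ \text{ if $s$ is even},\qquad\rho(M_{s,\sigma})\le1/4\ \text{ if $s$ is odd}.\tag{7}$$

### B.3 Averaging over the Table

The *skeleton* of a batch of $n$ behavior trajectories consists of its actions and tags. Its law does not depend on $(s,\sigma)$. It determines the cells visited at the $2mn$ sign steps. Given the skeleton, the batch is a fixed function of independent Gaussian noise and the sign vectors of these steps.

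Within one trajectory, the two tags of a gate agree with probability at most $2^{1-L}$, since either no redraw occurs or the new tag equals the old one. Tags of different trajectories agree with probability $2^{-L}$. By union bounds:

- the visited cells are all distinct, except with probability at most $m\binom{2n}2 2^{1-L}\le\kappa/2$;
- they avoid any fixed set with at most $2n$ cells per gate, except with probability at most $4mn^22^{-L}=\kappa/2$.

Draw $\sigma$ uniformly, and independently draw $s$ uniformly from $\{0,\dots,N-1\}$. In the real experiment, the logged data $\mathcal D$ come from $M_{s,\sigma}$. We analyze a modified experiment, in which they come from $M_{N,\sigma}$.

When the visited cells are distinct, the entries with $i>s$ act as fresh signs. So the laws of $(s,\sigma_{\le s},\mathcal D)$ in the two experiments are within $\kappa$ in total variation. In the modified experiment, $(\sigma,\mathcal D)$ is independent of $s$.

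Let $\mathcal F_u$ be generated by the procedure's random bits, the skeleton and noise of $\mathcal D$, the entries in the cells visited by $\mathcal D$, and $\sigma_{\le u}$. Write $\mathcal L_u$ for the risk in $M_{u,\sigma}$.

**Lemma 2.** *Let $u\le u'$, and let the loss and the parameter $\theta$ be $\mathcal F_u$-measurable. Then $|\mathbb E[\mathcal L_{u'}(\theta)\mid\mathcal F_u]-\mathcal L_u(\theta)|\le\kappa$.*

*Proof.* Draw the skeleton of a new batch. With probability at least $1-\kappa$, its cells are distinct and were not visited by $\mathcal D$. Given $\mathcal F_u$, the entries with $u<i\le u'$ in those cells are then independent uniform signs. After averaging over them, the batch has the same conditional law in $M_{u',\sigma}$ as in $M_{u,\sigma}$. ∎

### B.4 Proof of Theorem 2

Let $\Delta_j=2b^{R-j}$, and let $s_j$ be $s$ rounded down to a multiple of $\Delta_j$. Thus $s_0=0$, and $s_R$ is independent of the parity of $s$.

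Consider the run in which the $j$-th loss is answered by a *proposal* $\theta_j$, namely a $\kappa$-minimizer of that loss in $M_{s_j,\sigma}$, chosen by a fixed rule. The output of this run depends on $s$ only through $s_R$. By (7), it is within $1/5$ of $\rho(M_{s,\sigma})$ with probability at most $1/2$.

We show that the proposals are usually valid answers in $M_{s,\sigma}$. Fix $j$ and condition on $s_{j-1}=p$. The $j$-th loss is $\mathcal F_p$-measurable. For $p\le u\le p+\Delta_{j-1}$, let
$$g(u)=\mathbb E\inf_\theta\mathcal L_u(\theta)\in[0,1],$$
and let $\theta^u$ be the selected $\kappa$-minimizer of $\mathcal L_u$. By Lemma 2, for $u\le u'$,
$$g(u')\le\mathbb E\mathcal L_{u'}(\theta^u)\le g(u)+2\kappa.\tag{8}$$
Use (8) for the pairs $(s_j,s)$ and $(s,s_j+\Delta_j)$. Given $s$, the expected excess risk of $\theta_j$ in $M_{s,\sigma}$ is at most
$$g(s_j)+2\kappa-g(s)\le g(s_j)-g(s_j+\Delta_j)+4\kappa.$$
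The index $s_j$ is uniform on $\{p,p+\Delta_j,\dots,p+(b-1)\Delta_j\}$. The average of this bound therefore telescopes to at most $1/b+4\kappa\le\delta/(20R)$.

By Markov's inequality and a union bound, all $R$ proposals are $\delta$-minimizers in $M_{s,\sigma}$ with probability at least $19/20$.

Define the oracle to return the proposals as long as they are valid, and any valid answers afterwards. The proposals, their validity and $\rho$ depend only on $(s,\sigma_{\le s},\mathcal D)$ and the random bits. In the real experiment, the success probability is therefore at most $1/2+1/20+\kappa<2/3$. Hence the procedure fails on some fixed $(s,\sigma)$. ∎

## C Proofs of Section 4.3

### C.1 Blocks and Elementary Calls

Fix $1\le L\le T$. Let $H=\lceil T/L\rceil$ and $t_h=\min(hL,T)$. For $0\le h<H$, let $y_h=x_{t_h}$ and $\Omega_h=\omega_{t_h:t_{h+1}-1}$, and let $\varrho_h$ be the total reward in block $h$. Then $\Omega_h\le W^L$ and $\mathbb E[\Omega_h|y_h]=1$.

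We regard states at different $h$ as distinct. Write
$$\int f=\sum_{h<H}\mathbb Ef(y_h),\qquad\|f\|_1=\int|f|,\qquad|A|=\int\mathbf 1_A.$$
For a set $A$ of retained states, define
$$\langle F\rangle_A=\sum_{h\le H-2}\mathbb E\big[\Omega_h\mathbf 1_A(y_{h+1})F(y_h,y_{h+1})\big],$$
$$P_Af(y_h)=\mathbb E[\Omega_h(\mathbf 1_Af)(y_{h+1})\mid y_h],\qquad K_Au(y_h)=\mathbf 1_A(y_h)\,\mathbb E[\Omega_{h-1}u(y_{h-1})\mid y_h].$$
Here $P_Af=0$ at $h=H-1$, and $K_Au=0$ at $h=0$. We have
$$\int uP_Af=\int fK_Au=\langle u(y)f(y')\rangle_A.$$
Since $P_A1\le1$, it follows that $\|K_Au\|_1\le\|u\|_1$. The operators are unknown, but $\int$ and $\langle\cdot\rangle_A$, applied to known functions, are expectations of known functions of one trajectory.

Put $U=8CH^3/\varepsilon$. Let $\zeta=B^{-c'}$, where $c'$ is a large universal constant fixed at the end. The letter $c$ denotes universal constants that do not depend on $c'$.

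An *elementary call* asks for a $\zeta$-minimizer of an unnormalized single-trajectory loss with
$$|\ell|\le B^cW^L\qquad\text{and}\qquad|\mathcal L|\le B^c.\tag{9}$$
Every loss below is a sum of $O(T)$ terms of size at most $B^c$, each multiplied by at most one importance weight over at most $L$ steps. So (9) holds whatever the earlier answers were.

Call $(A,u)$ *$\gamma$-balanced* if $1\le u\le U$ and $\int(\gamma K_Au-u)_+\le\zeta$.

### C.2 Solving with Balanced Weights

**Lemma 3.** *Let $(A,u)$ be $\gamma$-balanced, with $\lambda=1-\gamma\in[1/(4H),1]$. Using $O(\lambda^{-1/2}\log B)$ elementary calls, either function below can be approximated to within $\varepsilon_0=B^c\sqrt\zeta$ in $\|\cdot\|_1$, by a function with the stated range.*

*(a) The solution $z\in[1,U]$ of $z=\min(U,\ 1+\beta K_Av+\gamma K_Az)$, for given $0\le\beta\le1$ and $1\le v\le U$.*

*(b) The solution $\widetilde V\in[0,1]$ of $\widetilde V=\tilde r+\gamma P_A\widetilde V$, where $\tilde r(y_h)=\gamma^{H-h}\mathbb E[\Omega_h\varrho_h|y_h]$.*

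*Proof.* Both equations have unique solutions, by recursion on $h$. Let $o=\gamma uP_A1\le\gamma u$, and define
$$a(f,g)=\int ufg-\gamma\langle u(y)f(y)g(y')\rangle_A,$$
$$\|f\|^2=\gamma\big\langle u(y)(f(y)-f(y'))^2\big\rangle_A+\int(u-o)f^2.$$
Both are expectations of known quantities, since $\int of^2=\gamma\langle u(y)f(y)^2\rangle_A$. We have $\|f\|^2\ge\lambda\int uf^2$. All weights are bounded, so $\|\cdot\|$ is a Hilbert norm equivalent to that of $L^2$.

Expanding the square gives $\|f\|^2=2a(f,f)+\int(\gamma K_Au-u)f^2$. By balance,
$$2a(f,f)\ge\|f\|^2-\zeta U^2\qquad\text{whenever }|f|\le U.\tag{10}$$
We can also write $a(f,g)=\int(u-o)fg+\gamma\langle u(y)f(y)(g(y)-g(y'))\rangle_A$. Cauchy–Schwarz then gives
$$|a(f,g)|\le\Big(\int uf^2\Big)^{1/2}\|g\|\le\lambda^{-1/2}\|f\|\,\|g\|.\tag{11}$$

In case (a), let $f^*=z/u$, let $\mathcal C=\{f:1/u\le f\le U/u\}$, and set
$$F(f)[g]=a(f,g)-\int g\,(1+\beta K_Av)=\int g\,\big(uf-\gamma K_A(uf)-1-\beta K_Av\big).$$
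At $f=f^*$, the last bracket is zero where $z<U$ and nonpositive where $z=U$.

In case (b), let $f^*=\widetilde V$, let $\mathcal C=\{f:0\le f\le1\}$, and set
$$F(f)[g]=a(g,f)-\int ug\tilde r=\int ug\,(f-\gamma P_Af-\tilde r).$$
In both cases $F(f^*)[g-f^*]\ge0$ for all $g\in\mathcal C$. With (10), this gives
$$2F(g)[g-f^*]\ge\|g-f^*\|^2-\zeta U^2.\tag{12}$$

Let $\eta=\sqrt\lambda/2$, and define
$$\mathrm{prox}_f(g)=\arg\min_{p\in\mathcal C}\ \eta F(g)[p]+\tfrac12\|p-f\|^2.$$
This minimization is an elementary call. An exact step from $f\in\mathcal C$ computes $g=\mathrm{prox}_f(f)$ and then $f^+=\mathrm{prox}_f(g)$. The two optimality conditions are
$$2\eta F(g)[f^+-f^*]\le\|f-f^*\|^2-\|f^+-f^*\|^2-\|f^+-f\|^2,$$
$$2\eta F(f)[g-f^+]\le\|f-f^+\|^2-\|g-f^+\|^2-\|g-f\|^2.$$
By (11), we also have
$$2\eta\,(F(g)-F(f))[g-f^+]\le\|g-f\|\,\|g-f^+\|\le\|g-f^+\|^2+\tfrac14\|g-f\|^2.$$
Adding these three inequalities and using (12), we obtain
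$$\begin{aligned}\|f^+-f^*\|^2&\le\|f-f^*\|^2-\eta\|g-f^*\|^2-\tfrac34\|g-f\|^2+\zeta U^2\\&\le(1-\eta/2)\|f-f^*\|^2+\zeta U^2.\end{aligned}$$

By strong convexity, a $\zeta$-minimizer is within $\sqrt{2\zeta}$ of the exact one. By (11), $\mathrm{prox}_f$ is $\tfrac12$-Lipschitz. So a step made with the oracle lands within $3\sqrt\zeta$ of $f^+$. The distances $D_k$ from the iterates to $f^*$ therefore satisfy
$$D_{k+1}\le(1-\eta/4)D_k+(U+3)\sqrt\zeta.$$
Any starting point in $\mathcal C$ has $D_0\le B^c$. After $O(\eta^{-1}\log(1/\zeta))$ steps, $D_k\le B^c\sqrt\zeta$. Finally, $\int u|f-f^*|\le\sqrt{UH/\lambda}\,\|f-f^*\|$. We return $uf$ in case (a) and $f$ in case (b). ∎

### C.3 Finding Balanced Weights

**Lemma 4.** *Let $(A,u)$ be as in Lemma 3, and let $\gamma'=(1+\gamma)/2$. Using $O(\lambda^{-1/2}\log^2B)$ elementary calls, one can find a $\gamma'$-balanced pair $(A',u')$ with $A'\subseteq A$ and $|A\setminus A'|\le H^2/U+7\varepsilon_0$.*

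*Proof.* Let $z^*$ solve $z^*=\min(U,1+\gamma'K_Az^*)$. Let $S(v)$ be the solution in Lemma 3(a) with $\beta=\gamma'-\gamma=\lambda/2$. Then $S(z^*)=z^*$, and
$$\|S(v)-S(v')\|_1\le\beta\|v-v'\|_1+\gamma\|S(v)-S(v')\|_1.$$
So $S$ is a $\tfrac12$-contraction. Starting from $u$, a sequence of $O(\log B)$ approximate applications of $S$ yields $u'\in[1,U]$ with $\|u'-z^*\|_1\le3\varepsilon_0$.

Put $\varphi=\gamma'K_Au'-u'$. One more call chooses $A'\subseteq A$ to minimize
$$\int\mathbf 1_{A'}\varphi=\gamma'\langle u'(y)\mathbf 1_{A'}(y')\rangle_A-\int\mathbf 1_{A'}u'.$$
The excess risk of the answer is
$$\int\mathbf 1_{A'}\varphi_++\int\mathbf 1_{A\setminus A'}(-\varphi)_+\le\zeta.\tag{13}$$
Since $K_{A'}u'=\mathbf 1_{A'}K_Au'$, the first term shows that $(A',u')$ is $\gamma'$-balanced. In particular, the error $\varepsilon_0$ is not passed on to the next use of Lemma 3.

On $\{z^*<U\}$ we have $z^*-\gamma'K_Az^*=1$. The function $-\varphi$ is within $6\varepsilon_0$ of $z^*-\gamma'K_Az^*$ in $\|\cdot\|_1$. The second term in (13) therefore gives
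$$|(A\setminus A')\cap\{z^*<U\}|\le\zeta+6\varepsilon_0\le7\varepsilon_0.$$
By induction on $h$, $\mathbb Ez^*(y_h)\le h+1$. Hence $|\{z^*=U\}|\le H^2/U$. ∎

### C.4 Recovering the Model

For $\gamma=0$, the set of all states with $u=1$ is balanced. Apply Lemma 4 a total of $\lceil\log_2(2H)\rceil\le2H$ times. This gives a $\gamma$-balanced pair $(A,u)$ with
$$\frac1{4H}\le1-\gamma\le\frac1{2H},\qquad C|A^c|\le\frac\varepsilon4+14CH\varepsilon_0.$$
The costs form a geometric series, whose sum is $O(\sqrt H\log^2B)$ calls.

Let $V^A$ be the value of $\pi_e$ when the episode is stopped at the first later block boundary outside $A$. The solution in Lemma 3(b) is $\widetilde V(y_h)=\gamma^{H-h}V^A(y_h)$, and $\gamma^H\ge1/2$. Rescaling the output of that lemma and clipping it to $[0,1]$ gives $\widehat V$ with $\|\widehat V-V^A\|_1\le2\varepsilon_0$.

By coverage, $\pi_e$ is stopped with probability at most $C|A^c|$. Thus, for every $h$,
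$$\mathbb E_{\pi_e}|\widehat V(y_h)-V^{\pi_e}(y_h)|\le\varepsilon_1:=\varepsilon/4+16CH\varepsilon_0.$$

Set $\widehat V(y_H)=0$. The next call minimizes, over $0\le Q\le2$, the loss
$$\sum_{h<H}\ \sum_{t=t_h}^{t_{h+1}-1}\omega_{t:t_{h+1}-1}\Big(Q_t(x_t,a_t)-\sum_{s=t}^{t_{h+1}-1}r_s-\widehat V(y_{h+1})\Big)^2.$$
Its minimizer $\bar Q_t$ is the conditional mean of the target under $\pi_e$, so $\mathbb E_{\pi_e}|\bar Q_t-Q^{\pi_e}_t|\le\varepsilon_1$. Its excess risk is $\sum_t\mathbb E_{x\sim\mu_t,a\sim\pi_e}(Q_t-\bar Q_t)^2$. The answer $\widehat Q$ therefore satisfies
$$\mathbb E_{\pi_e}|\widehat Q_t-Q_t^{\pi_e}|\le\varepsilon_1+\sqrt{C\zeta}.$$

A last call minimizes $\big(\hat\rho-\sum_a\pi_e(a|x_0)\widehat Q_0(x_0,a)\big)^2$ over $\hat\rho\in[0,2]$. It gives $|\hat\rho-\rho|\le\varepsilon_1+\sqrt{C\zeta}+\sqrt\zeta$. For a large enough universal $c'$, both errors are at most $\varepsilon$. In all, we have used $O(\sqrt H\log^2B)$ elementary calls, on a schedule fixed in advance.

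### C.5 Proof of Theorem 3

Let $\Gamma=B^c$ be the bound in (9), and let $q=\zeta/(8\Gamma)$.

**Lemma 5.** *Any $k$ consecutive elementary calls can be replaced by one single-trajectory loss with values in $[0,1]$ and tolerance $q^kW^{-L}$.*

*Proof.* Let the parameter be the whole sequence $\theta=(\theta_1,\dots,\theta_k)$ of feasible answers. Take the loss
$$\sum_{j=1}^kq^{j-1}\,\ell_j(\theta_j;\theta_1,\dots,\theta_{j-1};\xi),$$
where $\ell_j$ is the loss of the $j$-th call, given the earlier answers.

Suppose that $\theta_j$ is not a $\zeta$-minimizer of $\ell_j$. Replace it by a parameter whose risk is lower by more than $\zeta$, and choose any feasible later answers. The earlier terms do not change. By (9), the later terms increase the risk by at most $2\Gamma q^j/(1-q)\le q^{j-1}\zeta/2$. So the total risk falls by more than $q^{j-1}\zeta/2$.

Hence every $(q^{k-1}\zeta/2)$-minimizer consists of valid answers. The merged loss is at most $2\Gamma W^L$ in absolute value. Mapping it affinely into $[0,1]$ turns the tolerance into $q^{k-1}\zeta/(8\Gamma W^L)=q^kW^{-L}$. ∎

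We have $\log(1/q)=\Theta(\log B)$. Choose
$$k=\Big\lfloor\frac{\Lambda}{2\log(1/q)}\Big\rfloor,\qquad L=\min\Big\{T,\Big\lfloor\frac\Lambda{2\log W}\Big\rfloor\Big\}.$$
Then $\delta\le q^kW^{-L}$. For large $c_1$, the first hypothesis of the theorem gives $k\ge2$ and $L\ge1$.

If $L=T$, there is a single block. Only the last two calls of Section C.4 are needed, and Lemma 5 merges them into one round.

Otherwise $H=O(T\log W/\Lambda)$, so the number of elementary calls is $O\big(\sqrt{T\log W/\Lambda}\,\log^2B\big)$. By Lemma 5, $R$ rounds implement $Rk=\Omega(R\Lambda/\log B)$ of them. This is enough when $R^2\Lambda^3\ge c_1T\log W\log^6B$. ∎
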